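\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,paralist}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ltot}{\mathcal{L}_{\mathrm{total}}}
\newcommand{\Lcons}{\mathcal{L}_{\mathrm{cons}}}
\newcommand{\Lnorm}{\mathcal{L}_{\mathrm{norm}}}
\newcommand{\ab}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\eb}{{\bm e}}
\newcommand{\fb}{{\bm f}}
\newcommand{\ib}{{\bm i}}
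\newcommand{\rb}{{\bm r}}
\newcommand{\vb}{{\bm v}}
\newcommand{\wb}{{\bm w}}
\newcommand{\xb}{{\bm x}}
\newcommand{\Rb}{{\bm R}}
\newcommand{\Ub}{{\bm U}}
\newcommand{\Vb}{{\bm V}}
\newcommand{\Xb}{{\bm X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Identifying Nonlinear Causal Reductions\\ from $d+2$ Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many interventions does it take to determine a nonlinear causal explanation?
Targeted Causal Reduction compresses $d$ low-level variables into one high-level cause of a target.
The uniqueness theorem of Keki\'c et al.\ for nonlinear reductions requires consistency under every shift intervention in $\RR^d$, and they left the case of finitely many interventions open.
We show that $d+2$ environments suffice, provided one shift lies in the interior of the convex hull of the others.
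The cause is then identified among all measurable maps, by the regularized loss used for training.
This holds for a class of noise laws that contains all nondegenerate Gaussians, and we prove that some restriction on the noise is unavoidable.
For $d\ge3$ the number $d+2$ is optimal, and it exceeds the number used for linear reductions by one.
A loss of $\delta$ forces a mean squared error of order at most $(\log(1/\delta))^{-1/2}$, and this rate is optimal too.
For Gaussian noise, we give a geometric condition that is necessary and sufficient for identification on almost every finite set of shifts.
\end{abstract}

\section{Introduction}

Simulators and trained reinforcement learning agents can be intervened on at will, but they have too many variables for their behavior to be read off directly.
Targeted Causal Reduction (TCR)~\citep{tcr,ntcr} summarizes such a system by a learned high-level cause of a chosen target.
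The summary is useful as an explanation only if the experiments single it out.
Since any study runs finitely many experiments, we ask: \textit{``Which finite sets of interventions determine the high-level cause?''}

For linear reductions of linear Gaussian models with $d$ candidate causes, the unintervened system and $d$ linearly independent shifts are enough~\citep[Prop.~3.4]{tcr}.
For nonlinear reductions, Keki\'c et al.~\citep[Prop.~4.1]{ntcr} prove uniqueness when consistency holds for \emph{all} shifts in $\RR^d$.
They report that they could not obtain a finite counterpart, and they conjecture a negative result for their moment-matching loss~\citep[App.~D]{ntcr}.
The difficulty is that a reduction is an arbitrary many-to-one function.
Deconvolution needs infinitely many shifts, and the change-of-variables arguments of causal representation learning need an invertible map.

In this work, we treat a high-level cause as an estimator of the effect of the intervention on the target.
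A spurious cause turns out to be an estimator that is strictly more precise than the true one.
H\"older's inequality carries tail bounds from the tested shifts to their convex hull, where the Neyman--Pearson lemma can rule out the extra precision.
Identification thus becomes a question about the convex geometry of the shifts.

Our contributions are:
\begin{inparaenum}[(i)]
\item uniqueness and stability of nonlinear TCR from $d+2$ environments under a condition on the noise, with a variant for single-node shifts,
\item a model satisfying the hypotheses of \citep[Prop.~4.1]{ntcr} that no finite set of shifts identifies, so that the condition cannot be dropped,
\item a necessary and sufficient criterion for Gaussian noise, which shows that $d+2$ is optimal for $d\ge 3$, and
\item the optimal rate at which a small loss forces a small error.
\end{inparaenum}

\section{Background}

\paragraph{Notation.}
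Vectors are bold, $\eb_1,\dots,\eb_d$ is the standard basis, and $\conv$ denotes the convex hull.
The standard normal density and distribution function are $\varphi$ and $\Phi$.
Statements of \citep{ntcr} are numbered as in the July 2025 preprint.

\subsection{Additive Noise Structural Causal Models (SCMs)}

We use the low-level model of \citep{ntcr}. It is an acyclic SCM with Borel mechanisms,
\begin{equation}\label{eq:scm}
\Xb_1:=\fb_1(\Xb_1)+\Ub+\ib,\qquad \Xb_0:=\fb_0(\Xb_0,\Xb_1)+\Ub_0 .
\end{equation}
Here $\Xb_1\in\RR^d$ collects the candidate causes, $\ib\in\RR^d$ is a shift intervention, and $\Ub$ is independent of $\Ub_0$.
The target is a fixed scalar $Y=\tau_0(\Xb_0)$.
Each shift, including $\bm0$, defines an \emph{environment}, with probability $\PP_\ib$ and expectation $\EE_\ib$.

By acyclicity, $\xb\mapsto\xb-\fb_1(\xb)$ is a Borel bijection that preserves Lebesgue measure.
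We can therefore work with
\[
\Vb=\Xb_1-\fb_1(\Xb_1)=\Ub+\ib .
\]
Borel functions $\tau_1(\Xb_1)$ correspond one-to-one to Borel functions $h(\Vb)$.
Also $Y=F(\Vb,\Ub_0)$ for a function $F$ that does not depend on $\ib$.
These coordinates serve only the analysis, and the learner need not know $\fb_1$.

\subsection{Targeted Causal Reduction (TCR)}

TCR fits the high-level model $Z:=W_1+\omega(\ib)$, $Y:=\alpha Z+W_0$, with independent nondegenerate Gaussians $W_0,W_1$ and, as in \citep[Prop.~4.1]{ntcr}, $\alpha\ne0$.
We remove the multiplicative and additive ambiguity by replacing $Z$ with $\alpha Z+\EE W_0$ and absorbing the mean of the cause into $\omega$.

\begin{definition}[Reduction]
A \emph{reduction} $(h,\omega,\sigma,\nu)$ consists of a Borel map $h:\RR^d\to\RR$, a real function $\omega$ of the shift, and numbers $\sigma,\nu>0$. Its cause is $Z=h(\Vb)$.\footnote{Surjectivity of $h$, which is often required, can be arranged by changing $h$ on a null set.}
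It is \emph{exact} on a set of shifts if, for each $\ib$ in that set,
\begin{equation}\label{eq:high}
(Z,\,Y-Z)\sim\Ncal(\omega(\ib),\sigma^2)\otimes\Ncal(0,\nu^2)\quad\text{under }\PP_\ib .
\end{equation}
Two reductions are \emph{equivalent} if their causes agree almost surely up to an invertible affine map.
\end{definition}

\paragraph{Training objective.}
A \emph{design} is a nonempty finite set $\Acal\subset\RR^d$ with fixed positive prior weights.
The objective of \citep{ntcr} is
\[
\Ltot=\Lcons+\eta_{\mathrm{norm}}\Lnorm,\qquad \eta_{\mathrm{norm}}>0 .
\]
Both terms are weighted averages over $\ab\in\Acal$.
For $\Lcons$, one averages $\mathrm{KL}(\widehat P_\ab\|P_\ab)$, where $\widehat P_\ab$ is the Gaussian with the mean and covariance of $(Z,Y-Z)$ under $\PP_\ab$, and $P_\ab$ is the Gaussian in \eqref{eq:high}.
For $\Lnorm$, one averages the 1-Wasserstein distance between the standardized law of $Z$ and $\Ncal(0,1)$.
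The loss is infinite if the covariance is singular or does not exist, and it is unaffected by our normalization.

Exactness on $\Acal$ implies $\Ltot=0$.
Zero loss asks for less, namely two matching moments and a Gaussian marginal for $Z$.

\paragraph{The known guarantee.}
The hypotheses of \citep[Prop.~4.1]{ntcr} are the following.
\begin{itemize}
\item[(A1)] $\Ub$ has a density $p$ whose Fourier transform has no zeros.
\item[(A2)] Some reduction $(h_*,\omega_*,\sigma_*,\nu_*)$ is exact on $\RR^d$.
\end{itemize}
Its conclusion is that every reduction that is exact \emph{on all of $\RR^d$} is equivalent to this one.
We write $S=h_*(\Vb)$ for the true cause and $\mu_\ib=\omega_*(\ib)=\EE_\ib S=\EE_\ib Y$.
A design \emph{identifies} the model if every reduction with $\Ltot=0$ has $Z=S$ almost surely in each of its environments.

\section{From Causal Reductions to Estimation}\label{sec:estimation}

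Call a density $g$ on $\RR$ \emph{regular} if it is positive and, for some $C\geq0$, the function $\log g(x)+Cx^2$ is the sum of a convex function and a bounded function.
This holds whenever $(\log g)''$ is bounded below.
Examples are the Gaussian, logistic and Student laws, finite Gaussian mixtures, and any law convolved with a Gaussian.
The Laplace law is regular as well, since $|x|-\sqrt{1+x^2}$ is bounded.
Our condition on the noise allows linear confounding.
\begin{itemize}
\item[(A3)] $\Ub=M\bm\xi$, where $M$ is invertible and $\xi_1,\dots,\xi_d$ are independent with regular densities.
\end{itemize}
Every nondegenerate Gaussian satisfies (A1) and (A3).
So (A3) covers the nondegenerate models for which \citep[Prop.~4.2]{ntcr} constructs an exact reduction.
As a preliminary step, we describe the true cause.

\begin{lemma}[True cause]\label{lem:true}
Assume (A1)--(A3). There are $\bb,\wb\in\RR^d$ with $\bb^\top\wb=1$ such that, in every environment,
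\begin{inparaenum}[(i)]
\item $S=\bb^\top\Vb+b_0$ almost surely, for a fixed constant $b_0$,
\item $Y-S$ is independent of $\Vb$, and
\item $\bb^\top\Ub$ is independent of $\Ub-\wb\,\bb^\top\Ub$.
\end{inparaenum}
\end{lemma}

The proof is in App.~\ref{app:true}.
For Gaussian noise with covariance $\Sigma$, property (iii) gives $\wb=\Sigma\bb/(\bb^\top\Sigma\bb)$.
The lemma uses all shifts, so it says nothing about a competitor that is consistent only on a design.

\paragraph{Intuition behind the results.}
Let $Z$ be such a competitor, with zero loss.
In each environment $\ab\in\Acal$ it is a Gaussian unbiased estimator of $\mu_\ab$.
Property (ii) gives $\Cov_\ab(Z,S)=\Cov_\ab(Z,Y)=\sigma^2$, and hence
\[
\EE_\ab(Z-S)^2=\sigma_*^2-\sigma^2 .
\]
A spurious cause must therefore have a smaller variance than the true one.
By (iii), $S$ carries all the information about shifts along $\wb$, so no estimator can improve on it in that direction.
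The direction is unknown, and a finite design will usually miss it.
It is enough, however, for the convex hull to contain a segment in that direction that starts at a tested shift.

\begin{definition}[Chord condition]
A design $\Acal$ satisfies the \emph{chord condition} if $\ab_0+c\wb\in\conv\Acal$ for some $\ab_0\in\Acal$ and $c\ne0$.
It is \emph{aligned} if $\ab_0+c\wb\in\Acal$ for some such $\ab_0$ and $c$.
\end{definition}

\section{Nonlinear TCR with Finitely Many Interventions}

Our positive results assume only a small or zero loss.
Our counterexamples to uniqueness in this section are exact on the design.
The identification results therefore hold for both notions of consistency.

\subsection{Exact and approximate solutions}

A design with a point in the interior of its convex hull satisfies the chord condition for every $\wb$.
This leads to the main result.

\begin{theorem}[Uniqueness and stability]\label{thm:main}
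Assume (A1)--(A3), and let $\Acal$ contain an interior point of $\conv\Acal$.
There are $C,\delta_0>0$, depending only on the model, the weighted design and $\eta_{\mathrm{norm}}$, with the following property.
If $0<\delta\le\delta_0$, then every reduction with $\Ltot\le\delta$ satisfies
\begin{equation}\label{eq:stable}
\EE_\ab(Z-S)^2\le\frac{C}{\sqrt{\log(1/\delta)}},\qquad |\omega(\ab)-\omega_*(\ab)|\le C\sqrt\delta\qquad(\ab\in\Acal).
\end{equation}
In particular, $\Ltot=0$ implies $h=h_*$ Lebesgue-almost everywhere. The $d+2$ environments
\begin{equation}\label{eq:design}
\bm0,\quad \eb_1,\ \dots,\ \eb_d,\quad -(\eb_1+\dots+\eb_d)
\end{equation}
identify every model satisfying (A1)--(A3).
\end{theorem}

The proof is in App.~\ref{app:main}.
The design \eqref{eq:design} can be scaled to be arbitrarily small.
The loss does not involve $\omega$ outside $\Acal$, but the identified cause determines the only consistent extension, $\omega_*(\ib)=\EE\,h(\Ub+\ib)$.

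Regularity excludes one-sided noise.
Without confounding, we can admit all infinitely divisible laws as well, such as the exponential and gamma laws, and shift only one node at a time.

\begin{theorem}[Single-node shifts]\label{thm:single}
Assume (A1) and (A2). Let $U_1,\dots,U_d$ be independent, each with a regular density or an infinitely divisible law.
Let $\Acal$ contain $\bm0$ and, for every $k$, a positive and a negative multiple of $\eb_k$.
Then the guarantee \eqref{eq:stable} holds, and $\Acal$ identifies the model.
\end{theorem}

The proof is in App.~\ref{app:single}.
Both theorems add a condition on the noise to the hypotheses of \citep[Prop.~4.1]{ntcr}.
Without any such condition, there is no finite version of that result.

\begin{proposition}[Necessity of a noise condition]\label{prop:never}
For every $d\ge3$ there is a model satisfying (A1) and (A2) in which every design admits infinitely many inequivalent exact reductions.
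\end{proposition}

The proof is in App.~\ref{app:never}.

\subsection{Optimal number of environments}

For Gaussian noise the chord condition is also necessary.
We prove this for designs whose convex hull has no design points on its boundary other than vertices, which is true of Lebesgue-almost every design of a given size.

\begin{theorem}[Identification criterion]\label{thm:criterion}
Let $d\ge2$, let $\Ub$ be a nondegenerate Gaussian, and assume (A2).
Suppose that every point of $\Acal$ is a vertex or an interior point of $\conv\Acal$.
Then $\Acal$ identifies the model if and only if it satisfies the chord condition.
If the condition fails, infinitely many inequivalent reductions are exact on $\Acal$.
\end{theorem}

\begin{corollary}[$d+2$ is optimal]\label{cor:optimal}
Let $d\ge3$, and let $\Acal$ have at most $d+1$ points.
There is a model with standard Gaussian noise, satisfying (A1)--(A3), in which two inequivalent reductions are exact on $\Acal$.
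\end{corollary}

Both statements are proved in App.~\ref{app:criterion}.

\subsection{Optimal rate}

The logarithm in \eqref{eq:stable} cannot be improved, unless the design happens to be aligned.

\begin{theorem}[Stability rate]\label{thm:rate}
Let $d\ge2$, let $\Ub$ be a nondegenerate Gaussian, and assume (A2).
For each design there are $c,C>0$ such that the following holds for all small $\delta>0$.
\begin{enumerate}[(i)]
\item If $\Acal$ is aligned, then $\Ltot\le\delta$ implies $\EE_\ab(Z-S)^2\le C\sqrt\delta$ for all $\ab\in\Acal$.
\item Otherwise, some reduction has $\Ltot\le\delta$ and, for all $\ab\in\Acal$,
\[
\min_{c_1,c_2\in\RR}\EE_\ab(c_1Z+c_2-S)^2\ge\frac{c}{\sqrt{\log(1/\delta)}} .
\]
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:rate}.
The normality term is essential to these guarantees: for Gaussian noise, $\Lcons$ alone has infinitely many inequivalent zeros on every design (App.~\ref{app:moments}).

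\section{Case Studies}

We apply the criterion analytically to two designs from earlier work.

\subsection{The design of linear TCR}

The design $\{\bm0,\eb_1,\dots,\eb_d\}$ identifies linear reductions of linear Gaussian models~\citep{tcr}.
In its barycentric coordinates, the direction $\wb$ is $(-\sum_kw_k,w_1,\dots,w_d)$.
A small step from a vertex stays in the simplex exactly when no other barycentric coordinate decreases.
Thus, for Gaussian noise and $d\ge2$, this design identifies the cause among nonlinear reductions if and only if that vector has exactly one positive entry or exactly one negative entry.

The synthetic models of \citep[Sec.~5.1]{ntcr} have $d=9$, standard Gaussian noise, and $\bb\sim\Ncal(\bm0,I)$.
The condition then requires $\bb$ to have at most one positive or at most one negative entry, which has probability $20/512<4\%$.
Adding the last shift in \eqref{eq:design} gives eleven environments that identify all of these models.

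\subsection{Randomly sampled shifts}

In \citep{ntcr}, shifts are drawn independently from a centered Gaussian.
With this scheme, including the unintervened system changes the required number of shifts from exponential to linear in $d$.

\begin{corollary}[Random designs]\label{cor:random}
Let $\ab_1,\dots,\ab_n$ be independent draws from a centered nondegenerate Gaussian on $\RR^d$, with $d\ge2$.
\begin{enumerate}[(i)]
\item With probability at least $1-2^{1-n}\sum_{k<d}\binom{n-1}{k}$, the design $\{\bm0,\ab_1,\dots,\ab_n\}$ identifies every model satisfying (A1)--(A3).
\item For a fixed model with nondegenerate Gaussian noise satisfying (A2), the design $\{\ab_1,\dots,\ab_n\}$ identifies the model with probability at most $n^2\,2^{-(d+1)/2}$.
\end{enumerate}
\end{corollary}

The proof is in App.~\ref{app:criterion}.
The bound in (i) tends to one as $d\to\infty$ if $n\ge(2+\eps)d$ for a fixed $\eps>0$.

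\section{Related Work}

Exact transformations were introduced by Rubenstein et al.~\citep{rubenstein} and refined into several notions of causal abstraction~\citep{beckers,massidda}.
Recent work studies how to discover abstractions or causal bottlenecks from data under other structural assumptions~\citep{saulus,bing}.
Closest to our work are the two TCR papers.
The first~\citep{tcr} uses $d+1$ environments, but restricts both the model and the reduction to be linear.
The second~\citep{ntcr} allows nonlinear reductions, but uses all shifts.
We take from it the model, the loss, and the idea of using (A1) for deconvolution, which enters Lemma~\ref{lem:true}.
Finitely many environments also suffice in nonlinear ICA and causal representation learning~\citep{khemakhem,buchholz}.
There the mixing map is injective, whereas a reduction discards all but one dimension.

Our tools come from the comparison of statistical experiments~\citep{blackwell,torgersen}, where H\"older's inequality and Neyman--Pearson tests are standard sources of necessary conditions.
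Hansen and Torgersen~\citep{hansen} compare Gaussian experiments whose means range over a linear space, while our means range over a finite set.
Replacing randomization by a deterministic map through Lyapunov's theorem is an idea of Dvoretzky, Wald and Wolfowitz~\citep{dww}.
Maps that transport several measures at once are studied by Wang and Zhang~\citep{wang}.
The independence argument for Lemma~\ref{lem:true}(ii) is that of Basu's theorem~\citep{basu}.

\section{Discussion}

We have shown that, under (A3), the continuum of shifts in the uniqueness theorem for nonlinear TCR can be replaced by $d+2$ environments.
For $d\ge3$, neither this number nor the stability rate can be improved.
For the design of experiments, the results suggest recording the unintervened system and surrounding it with shifts.

Several limitations remain.
Like \citep{ntcr}, we assume that an exact reduction exists and that all $d$ candidate causes can be shifted.
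By Lemma~\ref{lem:true}, existence is restrictive, since all nonlinearity of the true cause comes from $\fb_1$.
Our statements concern population losses and give no sample sizes.
Finally, we have not determined the largest class of noise laws that admits an identifying design.
In particular, we do not know whether Thm.~\ref{thm:single} holds for all independent noise satisfying (A1).

{\small
\begin{thebibliography}{99}
\bibitem{tcr} A.~Keki\'c, B.~Sch\"olkopf, and M.~Besserve. Targeted reduction of causal models. \emph{UAI}, 2024. arXiv:2311.18639.
\bibitem{ntcr} A.~Keki\'c, J.~Schneider, D.~B\"uchler, B.~Sch\"olkopf, and M.~Besserve. Learning nonlinear causal reductions to explain reinforcement learning policies. \emph{ICLR}, 2026. arXiv:2507.14901.
\bibitem{rubenstein} P.~K. Rubenstein, S.~Weichwald, S.~Bongers, J.~M. Mooij, D.~Janzing, M.~Grosse-Wentrup, and B.~Sch\"olkopf. Causal consistency of structural equation models. \emph{UAI}, 2017.
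\bibitem{beckers} S.~Beckers and J.~Y. Halpern. Abstracting causal models. \emph{AAAI}, 2019.
\bibitem{massidda} R.~Massidda, A.~Geiger, T.~Icard, and D.~Bacciu. Causal abstraction with soft interventions. \emph{CLeaR}, 2023.
\bibitem{saulus} T.~Saulus, S.~Lacoste-Julien, and D.~Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.
\bibitem{bing} S.~Bing, J.~Wahl, and J.~Runge. Structural causal bottleneck models. arXiv:2603.08682, 2026.
\bibitem{khemakhem} I.~Khemakhem, D.~P. Kingma, R.~P. Monti, and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. \emph{AISTATS}, 2020.
\bibitem{buchholz} S.~Buchholz, G.~Rajendran, E.~Rosenfeld, B.~Aragam, B.~Sch\"olkopf, and P.~Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. \emph{NeurIPS}, 2023.
\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.
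\bibitem{torgersen} E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem{hansen} O.~H. Hansen and E.~N. Torgersen. Comparison of linear normal experiments. \emph{Ann. Statist.}, 2:367--373, 1974.
\bibitem{dww} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 22:1--21, 1951.
\bibitem{wang} R.~Wang and Z.~Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.
\bibitem{basu} D.~Basu. On statistics independent of a complete sufficient statistic. \emph{Sankhy\=a}, 15:377--380, 1955.
\bibitem{rudin} W.~Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.
\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II. Wiley, second edition, 1971.
\bibitem{hardy} G.~H. Hardy. A theorem concerning Fourier transforms. \emph{J. London Math. Soc.}, 8:227--231, 1933.
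\bibitem{wendel} J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.
\end{thebibliography}
}

\appendix
\part*{Appendix}

\section{Additional Background}

We use the following classical results.
\begin{itemize}
\item \textbf{Wiener}~\citep[Ch.~9]{rudin}. Under (A1), a bounded Borel function $g$ with $\EE_\ib g(\Vb)=0$ for all $\ib\in\RR^d$ vanishes almost everywhere.
\item \textbf{Lyapunov}~\citep[Ch.~5]{rudin}. Given finitely many finite atomless signed measures, every measurable set has a subset that carries half of its mass under each of them.
\item \textbf{Cram\'er}~\citep[Ch.~XV]{feller}. If a sum of independent random variables is Gaussian, then each summand is Gaussian or constant.
\item \textbf{Hardy}~\citep{hardy}. A probability density bounded by $Ce^{-(x-m)^2/(2\sigma^2)}$, whose characteristic function is bounded in modulus by $Ce^{-\sigma^2t^2/2}$, is the density of $\Ncal(m,\sigma^2)$.
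\item \textbf{Neyman--Pearson.} Let $G$ be Gaussian with variance $\sigma^2$ and independent of $\Rb$, and let $c>0$. Then $\PP((G,\Rb)\in B)\ge\Phi(-x)$ implies $\PP((G+c,\Rb)\in B)\ge\Phi(-x-c/\sigma)$.
\item \textbf{Wendel}~\citep{wendel}. The probability that $n$ independent draws from a centered nondegenerate Gaussian on $\RR^d$ lie in a closed half-space bounded by a hyperplane through the origin is $2^{1-n}\sum_{k<d}\binom{n-1}{k}$.
\end{itemize}
We also use that $\Phi$ is log-concave, and that $\varphi(t+u)\le e^{-tu}\varphi(t)$ gives
\begin{equation}\label{eq:tail}
\Phi(-x-u)\le e^{-xu}\,\Phi(-x)\qquad(x,u\ge0).
\end{equation}
Finally, since $\Phi$ is $\frac12$-Lipschitz, every distribution function $H$ satisfies, by monotonicity,
\begin{equation}\label{eq:kolm}
\sup_x|H(x)-\Phi(x)|^2\le\int|H(x)-\Phi(x)|\,dx .
\end{equation}
The right side is the 1-Wasserstein distance to $\Ncal(0,1)$.

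\section{Proofs of Main Text Results}

\subsection{The True Cause}\label{app:true}

Let $\bar\ab=\sum_j\lambda_j\ab_j$ be a finite convex combination with positive weights.
Under (A3), $\log p$ is the sum of a convex function, a quadratic form and a bounded function.
For a quadratic form $Q$, the difference $Q(\vb-\bar\ab)-\sum_j\lambda_jQ(\vb-\ab_j)$ does not depend on $\vb$.
Hence there is $K\ge1$ with $p(\vb-\bar\ab)\le K\prod_jp(\vb-\ab_j)^{\lambda_j}$ for all $\vb$.
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\EE_{\bar\ab}\,g(\Vb)\le K\prod_j\big(\EE_{\ab_j}g(\Vb)\big)^{\lambda_j}\qquad\text{for all Borel }g\ge0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
\emph{Step 1.} Take $g=e^{th_*}$ in \eqref{eq:holder}.
The factors $e^{t^2\sigma_*^2/2}$ cancel, leaving $t(\mu_{\bar\ab}-\sum_j\lambda_j\mu_{\ab_j})\le\log K$ for every real $t$.
So $\omega_*$ preserves convex combinations, and $\mu_\ib=\mu_{\bm0}+\bb^\top\ib$ for some $\bb$.

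\emph{Step 2.} Fix $\xb\in\RR^d$.
The variables $h_*(\Vb+\xb)-\bb^\top\xb$ and $h_*(\Vb)$ have the same law in every environment.
Apply Wiener's theorem to
\[
g(\vb)=1\{h_*(\vb+\xb)-\bb^\top\xb\le t\}-1\{h_*(\vb)\le t\},\qquad t\in\mathbb Q .
\]
This gives $h_*(\vb+\xb)=h_*(\vb)+\bb^\top\xb$ for almost every $\vb$.
By Fubini's theorem, for some $\vb$ the identity holds for almost every $\xb$.
This proves (i), and $\bb\ne\bm0$ because $\sigma_*>0$.

\emph{Step 3.} Apply Wiener's theorem to $g(\vb)=\PP(F(\vb,\Ub_0)-h_*(\vb)\le t)-\Phi(t/\nu_*)$ for $t\in\mathbb Q$.
For almost every $\vb$, the conditional law of $Y-S$ given $\Vb=\vb$ is therefore $\Ncal(0,\nu_*^2)$.
This proves (ii).

\emph{Step 4.} Put $\bm\beta=M^\top\bb$.
The variable $\bm\beta^\top\bm\xi=\bb^\top\Ub$ is Gaussian with variance $\sigma_*^2$.
By Cram\'er's theorem, $\xi_k$ is Gaussian whenever $\beta_k\ne0$.
For these $k$ set $w'_k=\beta_k\Var(\xi_k)/\sigma_*^2$, and set $w'_k=0$ otherwise.
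On the coordinates with $\beta_k\neq0$, the vector $\bm\xi-\wb'\bm\beta^\top\bm\xi$ is jointly Gaussian with $\bm\beta^\top\bm\xi$ and uncorrelated with it.
Its other coordinates are independent of all these variables.
So $\wb=M\wb'$ satisfies (iii), and $\bb^\top\wb=\bm\beta^\top\wb'=1$.
\end{proof}

Regularity was used only in Step 1.

\subsection{Uniqueness and Stability}\label{app:main}

\begin{lemma}\label{lem:core}
Assume (A2) and the conclusions of Lemma~\ref{lem:true}.
Suppose that $\bar\ab:=\ab_0+c\wb=\sum_{j\ge1}\lambda_j\ab_j$, where $c\ne0$, all $\ab_j$ (including $\ab_0$) lie in $\Acal$, and the $\lambda_j>0$ sum to one.
Suppose that \eqref{eq:holder} holds for this combination.
Then \eqref{eq:stable} holds for small $\delta$.
If the combination has a single term, then $\EE_\ab(Z-S)^2\le C\sqrt\delta$ for all $\ab\in\Acal$.
\end{lemma}

\begin{proof}
Let $\Ltot\le\delta$, with $\delta$ small. No implied constant below depends on the reduction.

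\emph{Step 1: moments.}
Each environment has KL term $O(\delta)$.
Let $D=\operatorname{diag}(\sigma,\nu)$.
Twice the KL term equals $|D^{-1}\bm m|^2+\sum_\ell(\ell-1-\log\ell)$, where $\bm m$ is the difference of the means and $\ell$ runs over the eigenvalues of $D^{-1}\widehat\Sigma_\ab D^{-1}$, with $\widehat\Sigma_\ab$ the covariance matrix of $(Z,Y-Z)$.
Thus
\[
D^{-1}\bm m=O(\sqrt\delta),\qquad D^{-1}\widehat\Sigma_\ab D^{-1}=I+O(\sqrt\delta).
\]
In particular $\sigma_*^2+\nu_*^2=\Var_\ab Y=(\sigma^2+\nu^2)(1+O(\sqrt\delta))$, so $\sigma$ and $\nu$ are bounded.
Since $\EE_\ab Y=\mu_\ab$, we obtain
\begin{equation}\label{eq:moments}
\EE_\ab Z=\mu_\ab+O(\sqrt\delta),\qquad \omega(\ab)=\mu_\ab+O(\sqrt\delta),\qquad \Var_\ab Z=\sigma^2(1+O(\sqrt\delta)).
\end{equation}
This proves the bound on $\omega$.
By Lemma~\ref{lem:true}(ii), $\Cov_\ab(Z,S)=\Cov_\ab(Z,Y)=\sigma^2+O(\sqrt\delta)$. Therefore
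\begin{equation}\label{eq:gap}
\EE_\ab(Z-S)^2=\sigma_*^2-\sigma^2+O(\sqrt\delta),
\end{equation}
and it remains to bound $\sigma$ from below.

\emph{Step 2: a tail event.}
We may assume $c>0$, after changing the signs of $Y,Z,S,\bb,\wb$ if necessary.
Write $\PP_j$, $m_j$ and $\sigma_j$ for the probability and for the mean and standard deviation of $Z$ in environment $\ab_j$.
For $x\ge0$ put
\[
B=\{Z\le m_0-\sigma_0x\},\qquad y_j=\frac{\sigma_0x+m_j-m_0}{\sigma_j},\qquad y=\sum_{j\ge1}\lambda_jy_j .
\]
By \eqref{eq:kolm} and the bound on $\Lnorm$, there is $\kappa=C_1\sqrt\delta$ with
\begin{equation}\label{eq:close}
|\PP_j(B)-\Phi(-y_j)|\le\kappa\qquad(j\ge0),
\end{equation}
where $y_0=x$.
Since $\bb^\top\wb=1$, we have $\sum_j\lambda_j\mu_{\ab_j}=\mu_{\ab_0}+c$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:y}
y=x+O(x\sqrt\delta)+\frac{c+O(\sqrt\delta)}{\sigma}.
\end{equation}
Passing from $\ab_0$ to $\bar\ab$ has the same effect on $\Vb$ as adding $c$ to $\bb^\top\Ub$ while keeping $\Ub-\wb\,\bb^\top\Ub$ fixed.
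By Lemma~\ref{lem:true}(iii) and the Neyman--Pearson lemma,
\begin{equation}\label{eq:np}
\PP_0(B)\ge\Phi(-u)\quad\Longrightarrow\quad\PP_{\bar\ab}(B)\ge\Phi(-u-c/\sigma_*).
\end{equation}

\emph{Step 3: comparison.}
Let $\lambda=\min_j\lambda_j$ and $x=\frac12\sqrt{\lambda\log(1/\delta)}$.
Then $\Phi(-x-O(1))=\delta^{\lambda/8+o(1)}$, which is of larger order than both $\kappa$ and $\kappa^\lambda$.
By \eqref{eq:close} and \eqref{eq:tail},
\[
\PP_0(B)\ge\tfrac12\Phi(-x)\ge\Phi(-x-1/x).
\]
Put $x'=x+1/x+c/\sigma_*$. Then \eqref{eq:np} and \eqref{eq:holder} give
\[
\Phi(-x')\le\PP_{\bar\ab}(B)\le K\prod_{j\ge1}\PP_j(B)^{\lambda_j}.
\]
If some $\PP_j(B)$ were at most $2\kappa$, the right side would be at most $K(2\kappa)^\lambda$, which is impossible for small $\delta$.
So \eqref{eq:close} yields $\PP_j(B)\le2\Phi(-y_j)$ for all $j\ge1$.
Log-concavity now gives $\Phi(-x')\le2K\Phi(-y)$, and \eqref{eq:tail} gives $y\le x'+\log(2K)/x'$.
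Together with \eqref{eq:y}, this reads
\[
\frac{c+O(\sqrt\delta)}{\sigma}\le\frac c{\sigma_*}+O(1/x).
\]
Hence $\sigma\ge\sigma_*-O(1/x)$, and \eqref{eq:gap} proves \eqref{eq:stable}.

\emph{Step 4: a single term.}
If $\bar\ab=\ab_1$, take $x=0$.
Then \eqref{eq:close} and \eqref{eq:np} give $\Phi(-y)+\kappa\ge\Phi(-c/\sigma_*-O(\kappa))$, so $y\le c/\sigma_*+O(\kappa)$.
By \eqref{eq:y}, $\sigma\ge\sigma_*-O(\sqrt\delta)$, and \eqref{eq:gap} finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
If $\ab_0\in\Acal$ is interior to $\conv\Acal$, then $\ab_0+c\wb\in\conv\Acal$ for small $c>0$.
Lemma~\ref{lem:true}, \eqref{eq:holder} and Lemma~\ref{lem:core} give \eqref{eq:stable}.
If $\Ltot=0$, letting $\delta\to0$ gives $Z=S$ almost surely.
As $p>0$, this means $h=h_*$ almost everywhere.
In \eqref{eq:design}, the origin is the centroid of the nondegenerate simplex formed by the other $d+1$ points.
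\end{proof}

\subsection{Single-Node Shifts}\label{app:single}

\begin{proof}[Proof of Thm.~\ref{thm:single}]
The law of $\Ub+\ib$ is continuous in $\ib$ in total variation.
So is its image $G_\ib=\Ncal(\omega_*(\ib),\sigma_*^2)$, and hence $\omega_*$ is continuous.

We first show that $\omega_*$ does not depend on $i_k$ if $U_k$ has no regular density.
Such a $U_k$ is infinitely divisible and has no Gaussian part.
It has no atom, so its L\'evy measure $\Lambda$ is infinite, and the support of $\Lambda$ contains arbitrarily small nonzero numbers.
For $r>0$, let $\Lambda_r$ be the restriction of $\Lambda$ to $\{|u|>r\}$, with total mass $l$. Put
\[
\pi=e^{-l}\sum_{n\ge0}\frac{\Lambda_r^{*n}}{n!},\qquad \psi=e^{l}\sum_{n\ge0}\frac{(-\Lambda_r)^{*n}}{n!}.
\]
The finite signed measure $\psi$ is the convolution inverse of the compound Poisson law $\pi$.
In law, $\Ub=\Ub'+J\eb_k$ with $J\sim\pi$ independent of $\Ub'$.
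If $Q_\ib$ is the law of $h_*(\Ub'+\ib)$, then
\[
G_\ib=\int Q_{\ib+u\eb_k}\,\pi(du),\qquad Q_\ib=\int G_{\ib+u\eb_k}\,\psi(du).
\]
Since $\pi(\{0\})\ge e^{-l}$, the first identity gives $Q_\ib\le e^lG_\ib$.
The second bounds the characteristic function of $Q_\ib$ by $e^{2l}e^{-\sigma_*^2t^2/2}$.
By Hardy's theorem, $Q_\ib=G_\ib$ for every $\ib$.

Insert this into the first identity and cancel the Gaussian characteristic function.
We find $\omega_*(\ib+J\eb_k)=\omega_*(\ib)$ almost surely.
By continuity, and since $r$ is arbitrary, every nonzero point in the support of $\Lambda$ is a period of $\omega_*$ in direction $\eb_k$.
A continuous function with arbitrarily small periods is constant, which proves the claim.

For shifts supported on the regular coordinates, \eqref{eq:holder} still holds, because the other factors of the product density are not moved.
Step 1 of App.~\ref{app:true} therefore shows that $\omega_*$ is affine.
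Steps 2--4 apply with $M=I$ and produce a vector $\wb$ supported on Gaussian coordinates.
For small $c>0$, the point $c\wb$ is a convex combination of $\bm0$ and the design points on the corresponding axes.
Lemma~\ref{lem:core} applies with $\ab_0=\bm0$.
\end{proof}

\subsection{Construction of Spurious Causes}\label{app:construction}

A spurious cause arises when the part of $\Vb$ that is irrelevant to the target can imitate a second measurement of $\mu_\ab$.

\begin{lemma}\label{lem:spurious}
Assume (A2), and let $Y-S$ be independent of $\Vb$.
Suppose that for every small $\eps>0$ there is a Borel function $T$ of $\Vb$ that, under each $\PP_\ab$ with $\ab\in\Acal$, is independent of $S$ and has law $\Ncal(\eps\mu_\ab,1)$.
Then infinitely many inequivalent reductions are exact on $\Acal$.
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{eq:spurious}
Z=\frac{S+\eps\sigma_*^2T}{1+\eps^2\sigma_*^2},\qquad \omega=\omega_*,\qquad \sigma^2=\frac{\sigma_*^2}{1+\eps^2\sigma_*^2},\qquad\nu^2=\nu_*^2+\sigma_*^2-\sigma^2 .
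\end{equation}
The variables $S$, $T$ and $Y-S$ are independent Gaussians.
We have $\EE_\ab Z=\mu_\ab$ and $\Var_\ab Z=\Cov_\ab(Z,Y)=\sigma^2$, which gives \eqref{eq:high}.
The squared correlation of $Z$ and $S$ is $\sigma^2/\sigma_*^2$.
It is invariant under equivalence and strictly decreasing in $\eps$.
\end{proof}

The next lemma constructs $T$. We write $\|\cdot\|$ for the maximum absolute row sum of a matrix.

\begin{lemma}\label{lem:transport}
Let $P_1,\dots,P_m$ be atomless Borel probability measures on a Euclidean space.
\begin{enumerate}[(a)]
\item Let $B_1,\dots,B_m$ be disjoint Borel sets such that $\Gamma=(P_j(B_k))_{jk}$ is invertible, and put $\vartheta_0=\min\{1,1/(2\|\Gamma^{-1}\|)\}$.
If $\rho,g_1,\dots,g_m$ are probability densities on $\RR$ with $|g_j-\rho|\le\vartheta_0\rho$, then some Borel map $T$ has density $g_j$ under $P_j$ for every $j$.
If the $g_j$ depend measurably on a parameter, $T$ can be chosen jointly measurable.
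\item Suppose there are disjoint Borel sets $B_{n,k}$, for $n\ge0$ and $1\le k\le m$, and a constant $C$ with
\begin{equation}\label{eq:exposed}
P_k(B_{n,k})\ge e^{-C(n+1)^2},\qquad P_j(B_{n,k})\le\frac{e^{-(n+1)}}{4m}\,P_k(B_{n,k})\quad(j\ne k).
\end{equation}
Then, for any $\mu_1,\dots,\mu_m\in\RR$ and all small $\eps>0$, some Borel map $T$ has law $\Ncal(\eps\mu_j,1)$ under $P_j$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Halve a Borel set $B$ repeatedly with Lyapunov's theorem, and read the successive halves as binary digits.
This gives a Borel map $u:B\to[0,1]$ with $P_j(B\cap\{u\le t\})=tP_j(B)$ for all $j$ and $t\in[0,1]$.
Composing $u$ with a quantile function, we can give $T$ any prescribed conditional law on $B$, the same under all $P_j$.

Now take countably many disjoint sets $B_\ell$, functions $c_\ell\ge0$ on $\RR$ with $\int c_\ell\le1$, and a probability density $\rho$.
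Prescribe the conditional density $c_\ell+(1-\int c_\ell)\rho$ on $B_\ell$, and $\rho$ on the rest of the space.
Under $P_j$, the density of $T$ is $\sum_\ell P_j(B_\ell)c_\ell$ plus a multiple of $\rho$.
Two probability densities that differ by a multiple of $\rho$ are equal.
So $T$ has density $g_j$ as soon as
\begin{equation}\label{eq:allocate}
\sum_\ell P_j(B_\ell)\,c_\ell-g_j\quad\text{is a constant multiple of }\rho .
\end{equation}

(a) Take $(c_k)_k=\frac12\rho\,\bm1+\Gamma^{-1}(g_j-\rho)_j$.
Each $c_k$ is nonnegative with integral $\frac12$, and \eqref{eq:allocate} holds.
Only the quantile functions depend on the $g_j$, which gives joint measurability.

(b) Write $\Gamma_n=(P_j(B_{n,k}))_{jk}=(I+E_n)\operatorname{diag}(P_k(B_{n,k}))$.
By \eqref{eq:exposed}, $E_n$ has nonnegative entries and $\|E_n\|\le e^{-(n+1)}/4$, so $\Gamma_n$ is invertible.
Let $\vartheta_0$ be the constant of (a) for $\Gamma_0$.
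With $\bar\mu=\max_j|\mu_j|$, choose $\vartheta>0$ such that $2\vartheta\bar\mu\le\frac12$ and $e^{2\vartheta\bar\mu}-1\le\vartheta_0/2$.
Partition $\RR$ into
\[
I_0=\{|t|\le\vartheta/\eps\},\qquad I_n=\{n\vartheta/\eps<|t|\le(n+1)\vartheta/\eps\}\quad(n\ge1).
\]
Let $q_j(t)=\varphi(t-\eps\mu_j)$.
Let $\tilde q_j$ and $\rho$ be the densities $q_j$ and $\varphi$ conditioned on $I_0$.
On $I_0$ we have $\tilde q_j(t)/\rho(t)=e^{\eps\mu_jt}/\int e^{\eps\mu_ju}\rho(u)\,du\in[e^{-2\vartheta\bar\mu},e^{2\vartheta\bar\mu}]$, so
\begin{equation}\label{eq:center}
|\tilde q_j-\rho|\le\tfrac12\vartheta_0\,\rho .
\end{equation}
Assign to the sets $B_{n,k}$ the functions
\[
(c_{0,k})_k=\tfrac12\rho\,\bm1+\Gamma_0^{-1}\Big((\tilde q_j-\rho)\int_{I_0}q_j\Big)_j,\qquad
(c_{n,k})_k=\Gamma_n^{-1}(q_j1_{I_n})_j\quad(n\ge1).
\]
Level $n$ contributes $q_j1_{I_n}$ to the sum in \eqref{eq:allocate}, plus a multiple of $\rho$ when $n=0$.
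So \eqref{eq:allocate} holds with $g_j=q_j$, and it remains to check that $c_{n,k}\ge0$ and $\int c_{n,k}\le1$.
For $n=0$ this follows from \eqref{eq:center}, as in (a).

Let $n\ge1$ and $t\in I_n$. For small $\eps$,
\[
\log\frac{q_j(t)}{q_k(t)}\le2\vartheta\bar\mu(n+1)+\frac{\eps^2\bar\mu^2}{2}\le n+1 .
\]
The vector $\bm y=(I+E_n)^{-1}\bm q(t)$ has entries of modulus at most $2\max_jq_j(t)$.
From $\bm y=\bm q(t)-E_n\bm y$ we get
\[
y_k\ge\min_jq_j(t)-\tfrac12e^{-(n+1)}\max_jq_j(t)\ge0,
\]
and then $y_k\le q_k(t)$.
Thus $c_{n,k}(t)=y_k/P_k(B_{n,k})$ is nonnegative.
For small $\eps$, the Gaussian tail bound gives, for all $n\ge1$ at once,
\[
\int c_{n,k}\le e^{C(n+1)^2}\int_{I_n}q_k\le2\exp\Big(C(n+1)^2-\frac{n^2\vartheta^2}{8\eps^2}\Big)\le1 .\qedhere
\]
\end{proof}

\subsection{Necessity of a Noise Condition}\label{app:never}

\begin{proof}[Proof of Prop.~\ref{prop:never}]
Take independent variables as follows.
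Let $G,U_0\sim\Ncal(0,1)$, and let $\PP(N=n)=2^{-n}$ for $n\ge1$.
Let $\Theta$ take the values $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$.
Let $\zeta_2,\dots,\zeta_d$ have density $\frac32(1-|x|)_+^2$, whose characteristic function $\hat\zeta(t)=6(t-\sin t)/t^3$ is strictly positive.
Define
\[
\Ub=G(\eb_1+N\eb_2)+N^2\Theta\,\eb_3+N^{-1}(0,\zeta_2,\dots,\zeta_d)^\top .
\]
Given $(N,\Theta)$, this vector has a density, so it has one unconditionally. Its characteristic function is
\[
\sum_{n\ge1}2^{-n}e^{-(t_1+nt_2)^2/2}\,\frac{3+\cos(n^2t_3)}4\prod_{k\ge2}\hat\zeta(t_k/n)>0 .
\]
Thus (A1) holds.
Take any acyclic $\fb_1$, and let $Y=X_0:=V_1+U_0$.
Then (A2) holds with $S=V_1$, and $Y-S$ is independent of $\Vb$.

Fix a design, and let $L$ be a large integer.
In each environment of the design, the event $E=\{|V_3-L^2|\le L\}$ coincides with $\{N=L,\Theta=1\}$, since every other value of $N^2\Theta$ is at distance at least $2L-1$ from $L^2$.
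Put
\[
\Rb=\big(1_E\,(V_2-LV_1),\,V_3,\dots,V_d\big).
\]
Under each $\PP_\ab$, this function of $\Vb$ depends only on $(N,\Theta,\bm\zeta)$, because $G$ cancels on $E$.
So $\Rb$ is independent of $S=G+a_1$. Its law is atomless, since $V_3$ has a density.

On $E$, the vector $\Rb$ lies in the cube $C_\ab$ of half-width $1/L$ centered at $(a_2-La_1,\,L^2+a_3,\,a_4,\dots,a_d)$.
For large $L$ these cubes are pairwise disjoint, and $\Rb\in C_\ab$ implies $E$.
Hence $C_\ab$ has positive probability in environment $\ab$ and probability zero in the others.
Split it into sets $B_{n,\ab}$ that carry fractions $2^{-(n+1)}$ of its mass.
These satisfy \eqref{eq:exposed} for the laws of $\Rb$.
Lemmas~\ref{lem:transport}(b) and~\ref{lem:spurious} finish the proof.
\end{proof}

\subsection{The Identification Criterion and Its Corollaries}\label{app:criterion}

Let $\Ub$ be a nondegenerate Gaussian, and let $\Pi=I-\wb\bb^\top$, a projection with kernel $\RR\wb$.
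By Lemma~\ref{lem:true}, $\Pi\Vb$ is independent of $S$.
A fixed affine change of coordinates on the range of $\Pi$ turns it into
\begin{equation}\label{eq:R}
\Rb\sim\Ncal(\rb_\ab,I_{d-1})\quad\text{under }\PP_\ab,
\end{equation}
where $\ab\mapsto\rb_\ab$ is linear with kernel $\RR\wb$.

\begin{proof}[Proof of Thm.~\ref{thm:criterion}]
The chord condition is sufficient by Lemma~\ref{lem:core}.
Suppose that it fails.
Then no point of $\Acal$ is interior, so all are vertices.

Suppose that some $\rb_\ab$ were a convex combination of the $\rb_{\ab'}$ with $\ab'\in\Acal\setminus\{\ab\}$.
The same combination of the $\ab'$ would equal $\ab+c\wb$ for some $c$.
Here $c=0$ is impossible because $\ab$ is a vertex, and $c\ne0$ would give the chord condition.
So the $\rb_\ab$ are distinct vertices of their convex hull. Label them $\rb_1,\dots,\rb_m$, and put $P_k=\Ncal(\rb_k,I)$.

Choose $\gamma>0$ and unit vectors $\bm u_k$ with $\bm u_k^\top(\rb_k-\rb_j)\ge\gamma$ for all $j\ne k$. These vectors are necessarily distinct.
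Let $B_{n,k}$ be the unit ball centered at $L(n+1)\bm u_k$.
On this ball, for $j\ne k$,
\[
\frac{dP_j}{dP_k}(\xb)=\exp\Big(\xb^\top(\rb_j-\rb_k)+\frac{|\rb_k|^2-|\rb_j|^2}2\Big)\le C'e^{-\gamma L(n+1)},
\]
with $C'$ independent of $L$ and $n$.
For large $L$, the balls are disjoint and the second bound in \eqref{eq:exposed} holds.
With $L$ fixed, the first bound follows from the form of the Gaussian density.
Lemma~\ref{lem:transport}(b) gives a function $T$ of $\Rb$ to which Lemma~\ref{lem:spurious} applies.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:optimal}]
Take any acyclic $\fb_1$, standard Gaussian $(\Ub,U_0)$, and $Y=X_0:=\bb^\top\Vb+U_0$.
For $\bb\ne\bm0$, (A1)--(A3) hold with $S=\bb^\top\Vb$ and $\wb=\bb/|\bb|^2$.

Suppose first that $\Acal$ lies in an affine hyperplane $\{\bm u^\top\xb=t\}$.
Take $\bb=\bm u+\bm u'$ with $\bm0\ne\bm u'\perp\bm u$, and put $Z=\bm u'^\top\Vb+t$.
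In each environment of $\Acal$, the residual $Y-Z=\bm u^\top\Ub+U_0$ is independent of $Z$.
So $Z$ is the cause of an exact reduction on $\Acal$, and it is not equivalent to $S$.

Otherwise $\Acal$ is the vertex set of a nondegenerate simplex with $d+1\ge4$ vertices.
Take $\bb=\ab_1+\ab_2-\ab_3-\ab_4$ for four distinct vertices.
A nonzero step along $\bb$ decreases two barycentric coordinates, while only one is positive at a vertex.
So the chord condition fails, and Thm.~\ref{thm:criterion} applies.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:random}]
(i) By Wendel's theorem, the origin is interior to the convex hull with the stated probability. Apply Thm.~\ref{thm:main}.

(ii) After an invertible linear map, the points $\rb_{\ab_j}$ become independent standard Gaussians $\bm g_j\in\RR^{d-1}$. For $j\ne k$,
\[
\PP(\bm g_j^\top\bm g_k\ge|\bm g_k|^2)=\EE\,\Phi(-|\bm g_k|)\le\tfrac12\EE\,e^{-|\bm g_k|^2/2}=2^{-(d+1)/2}.
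\]
If none of these $n(n-1)$ events occurs, the $\rb_{\ab_j}$ are distinct vertices of their convex hull.
The last paragraph of the proof of Thm.~\ref{thm:criterion} then shows that identification fails.
\end{proof}

\subsection{The Optimal Rate}\label{app:rate}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
Part (i) is contained in Lemma~\ref{lem:core}.
For (ii), we use the cause \eqref{eq:spurious} with a truncated $T$, and then repair most of the truncation error.
Rescale $Y$ and all causes so that $\sigma_*=1$, which does not change the loss.

\emph{Step 1: attainable laws.}
Since $\Acal$ is not aligned, the means in \eqref{eq:R} are distinct, so the corresponding densities are linearly independent.
There are thus $\#\Acal$ points at which their matrix of values is invertible.
Small disjoint balls around these points satisfy the hypothesis of Lemma~\ref{lem:transport}(a), with some constant $\vartheta_0$.
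Define $\vartheta,I_0,q_\ab,\tilde q_\ab,\rho$ from this $\vartheta_0$ as in the proof of Lemma~\ref{lem:transport}(b), so that \eqref{eq:center} holds.

Suppose that $g_\ab(\cdot\mid s)$ are probability densities, measurable in $s$, with
\begin{equation}\label{eq:attain}
|g_\ab(\cdot\mid s)-\rho|\le\vartheta_0\rho\qquad(s\in\RR,\ \ab\in\Acal).
\end{equation}
As $S$ and $\Rb$ are independent, Lemma~\ref{lem:transport}(a) gives $T=T(S,\Rb)$ such that $(S,T)$ has density $\varphi(s-\mu_\ab)g_\ab(t\mid s)$ under $\PP_\ab$.

\emph{Step 2: the truncation error.}
Call a quantity \emph{negligible} if it is $O(e^{-c/\eps^2})$ for some $c>0$ as $\eps\to0$.
Write $y=s+\eps t$.
Let $H_\ab$ and $\widetilde H_\ab$ be the distribution functions of $y$ under the densities $\varphi(s-\mu_\ab)q_\ab(t)$ and $\varphi(s-\mu_\ab)\tilde q_\ab(t)$, respectively.
The first is that of $\Ncal((1+\eps^2)\mu_\ab,1+\eps^2)$. Their difference is
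\[
\Delta_\ab(y)=H_\ab(y)-\widetilde H_\ab(y)=\int\big[\Phi(y-\mu_\ab-\eps t)-\Phi(y-\mu_\ab)\big](q_\ab-\tilde q_\ab)(t)\,dt .
\]
For $|y|\le\vartheta/(8\eps^2)$ and small $\eps$, the inequality $\varphi(x-u)\le\varphi(x)e^{|xu|}$ gives
\begin{equation}\label{eq:delta}
|\Delta_\ab(y)|+|\Delta_\ab'(y)|\le\varphi(y-\mu_\ab)\int(2+|t|)\,e^{\vartheta|t|/(4\eps)}\,|q_\ab-\tilde q_\ab|(t)\,dt .
\end{equation}
This integral is negligible.
Outside $I_0$, we have $\tilde q_\ab=0$ and the exponential is at most $e^{t^2/4}$, so a Gaussian tail integral remains.
Inside $I_0$, the exponential is at most $e^{\vartheta^2/(4\eps^2)}$, while $\int_{I_0}|q_\ab-\tilde q_\ab|=\int_{I_0^c}q_\ab=O(e^{-\vartheta^2/(2\eps^2)})$.

Also, $|\eps t|\le\vartheta$ on $I_0$, so both laws of $y$ have Gaussian tails. Uniformly in small $\eps$,
\begin{equation}\label{eq:deltatail}
|\Delta_\ab(y)|\le Ce^{-y^2/4}\qquad(y\in\RR).
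\end{equation}

\emph{Step 3: the repair.}
Let $\psi$ be a fixed smooth probability density supported in $[-1,1]$.
Let $\chi:\RR\to[0,1]$ be smooth with $|\chi'|\le1$, equal to one for $|y|\le\vartheta/(16\eps^2)$ and to zero for $|y|\ge\vartheta/(8\eps^2)$.
Define the compactly supported functions
\[
D_\ab(s,t)=\eps^{-1}\partial_t\big[(\chi\Delta_\ab)(s+\eps t)\,\psi(t)\big],\qquad
D(s,t)=\eps^{-2}\partial_t(\eps\partial_s-\partial_t)\big[\psi(s)\psi(t)\big].
\]
Both have integral zero in $t$ for every $s$.
For any smooth function $g$, integration by parts gives
\[
\iint g(y)D_\ab\,ds\,dt=\int g\,(\chi\Delta_\ab)'\,dy,\qquad \iint g(y)D\,ds\,dt=0,\qquad \iint sy\,D\,ds\,dt=1 .
\]
Consider
\[
\gamma_\ab(s,t)=\varphi(s-\mu_\ab)\tilde q_\ab(t)+D_\ab(s,t)+\theta_\ab D(s,t),
\]
where $\theta_\ab$ is chosen so that $\iint sy\,\gamma_\ab=1+(1+\eps^2)\mu_\ab^2$.
This is the value of the moment under the untruncated law.

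On the support of $D_\ab$ we have $|t|\le1$ and $|s|=O(\eps^{-2})$, and so $\varphi(y-\mu_\ab)\le e^{O(1/\eps)}\varphi(s-\mu_\ab)$.
By \eqref{eq:delta}, $\sup|D_\ab|/\varphi(s-\mu_\ab)$ is negligible.
The means of $q_\ab$ and $\tilde q_\ab$ differ negligibly, so $\theta_\ab$ is negligible too.
As $D$ is $O(\eps^{-2})$ and supported in $[-1,1]^2$, the function
\[
g_\ab(t\mid s)=\gamma_\ab(s,t)/\varphi(s-\mu_\ab)
\]
differs from $\tilde q_\ab(t)$ only for $|t|\le1$, and there by a uniformly negligible amount.
Since $\rho\ge\varphi(1)$ on $[-1,1]$, \eqref{eq:center} gives \eqref{eq:attain} for small $\eps$.
In particular $g_\ab(\cdot\mid s)\ge0$, and its integral is one.
By Step 1, some $T$ gives $(S,T)$ the density $\gamma_\ab$ in every environment $\ab\in\Acal$.

\emph{Step 4: the loss.}
Define the reduction by \eqref{eq:spurious} with this $T$.
The distribution function of $S+\eps T$ is
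\[
\widetilde H_\ab+\chi\Delta_\ab=H_\ab-(1-\chi)\Delta_\ab .
\]
By \eqref{eq:deltatail} and the choice of $\chi$, we have $\int(1+|y|)\,|(1-\chi)\Delta_\ab|\,dy=O(e^{-c'/\eps^4})$ for some $c'>0$.
So the law of $Z$ is within $O(e^{-c'/\eps^4})$ of $\Ncal(\mu_\ab,\sigma^2)$ in mean, in variance and in 1-Wasserstein distance.
The law of $S$ and the moment $\EE_\ab[SZ]$ are exactly as in Lemma~\ref{lem:spurious}, and $Y-S$ is independent of $(S,Z)$.
The first two moments of $(Z,Y-Z)$ therefore match \eqref{eq:high} up to $O(e^{-c'/\eps^4})$.
As $\sigma$ and $\nu$ stay bounded away from zero and infinity, $\Ltot=O(e^{-c'/\eps^4})$.

On the other hand,
\[
\min_{c_1,c_2}\EE_\ab(c_1Z+c_2-S)^2=1-\frac{\Cov_\ab(Z,S)^2}{\Var_\ab Z}=\frac{\eps^2}{1+\eps^2}+O(e^{-c'/\eps^4})\ge\frac{\eps^2}2 .
\]
Taking $\eps^4=c'/(2\log(1/\delta))$ proves (ii).
\end{proof}

\section{Additional Theoretical Results}\label{app:moments}

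Keki\'c et al.~\citep[App.~D]{ntcr} conjecture that $\Lcons$ has infinitely many zeros when the prior has a density that vanishes on an open set.
We prove the counterpart of this statement for finite designs and Gaussian noise.
Together with Thm.~\ref{thm:main}, it shows that their normality regularizer is what makes identification from a design possible.

\begin{proposition}[Moment matching alone]
Let $\Ub$ be a nondegenerate Gaussian, and assume (A2).
On every design, infinitely many inequivalent reductions have $\Lcons=0$.
\end{proposition}

\begin{proof}
The functions $p(\vb-\ab)$ and $(h_*(\vb)-\mu_\ab)p(\vb-\ab)$, for $\ab\in\Acal$, are linearly independent in $L^1$.
Indeed, $h_*$ is affine and nonconstant, and the ratios $p(\vb-\ab)/p(\vb)$ are exponentials with distinct exponents.
So some bounded function $g$ of $\Vb$ has $\EE_\ab g=0$ and $\Cov_\ab(g,S)=1$ for all $\ab\in\Acal$.

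For small $\eps>0$, Lyapunov's theorem gives a function $\iota$ of $\Vb$, with values $\pm1$, such that $\iota\sqrt{1-\eps g^2}$ is orthogonal to $1$, $g$ and $S$ in every environment of $\Acal$. Put
\[
R=\eps g+\iota\sqrt{\eps(1-\eps g^2)},\qquad Z=S-R .
\]
Then $\EE_\ab R=0$ and $\Var_\ab R=\Cov_\ab(R,S)=\eps$.
By Lemma~\ref{lem:true}(ii), the pair $(Z,Y-Z)$ has mean $(\mu_\ab,0)$ and covariance $\operatorname{diag}(\sigma_*^2-\eps,\ \nu_*^2+\eps)$ in every environment of $\Acal$.
With these parameters, $\Lcons=0$.
The squared correlation of $Z$ and $S$ is $1-\eps/\sigma_*^2$, so different values of $\eps$ give inequivalent reductions.
\end{proof}

\end{document}
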